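# Learning Minimal Cascades of Input Strictly Local Functions From Their Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which string functions are compositions of input strictly local (ISL) functions, how many factors each one needs, and how to learn a decomposition. A total subsequential function is such a composition iff its canonical transducer is counter-free and writes nothing on a loop shared by two states. The least number of factors is then one more than the length of the longest chain of non-constant idempotents of the transducer. For each fixed $d$, we give an algorithm that identifies every composition of $d$ ISL functions in polynomial time and data and returns a decomposition with the fewest possible factors. There is no restriction on locality, on the number of rules, on deletion, or on how the functions interact. We also show that the simplex ISL$_2$ functions of Hua and Jardine generate the whole class, given auxiliary symbols and an end marker.

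**Keywords:** subsequential functions, input strictly local functions, cascade decomposition, identification with polynomial bounds

## 1. Introduction

A generative phonology applies a sequence of local processes to the output of a lexicon, and a learner observes only their composition. Hua and Jardine (2021) posed the problem of inferring several functions from such data. They solved it for a homomorphism followed by one *simplex* ISL$_2$ rule, under a witnessing condition, and left open the simultaneous learning of functions from larger classes.

The natural larger class is that of all ISL functions (Chandlee, 2014), and the main obstacle is deletion. Many interactions of processes are again ISL (Chandlee et al., 2018), but ISL functions that delete without bound are not closed under composition (Chandlee and Lindell, forthcoming). One function can bring distant symbols together for the next to act on, and this can be repeated. A general solution must therefore say which functions arise in this way and how many hidden levels they need.

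We answer both questions exactly. A function $h$ is a composition of $d$ ISL functions iff its canonical transducer satisfies two conditions on loops and has no chain of $d$ non-constant idempotents (Theorem 17). The proof is constructive. For fixed $d$ it gives a learner that finds a shortest decomposition in polynomial time and data (Theorem 18). Unlike Hua and Jardine's algorithm, the learner does not recover an original factor, which is impossible for this class. It recovers the composition, the least number of levels, and a grammar with that many levels.

The closest structural result is the characterization of single ISL functions by definite semigroups (Lambert and Heinz, 2023), which is our case $d=1$. Single ISL functions are efficiently learnable (Chandlee et al., 2014), and Ronca et al. (2023) bound the sample complexity of automata cascades. We know of no earlier characterization of compositions of $d\ge 2$ arbitrary ISL functions.

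Our construction borrows two ideas from semigroup theory. Following image sets that no string permutes comes from the holonomy proof of the Krohn–Rhodes theorem (Eilenberg, 1976). Collapsing long homogeneous stretches comes from factorization forests (Simon, 1990). Chains of idempotents also govern the Ramsey bounds of Jecker (2021). These results do not supply ISL factors: even a Krohn–Rhodes flip-flop remembers a bit indefinitely while it continues to write.

Section 2 fixes notation. Section 3 states the learning problem and the conditions that every composition satisfies. Section 4 gives the algorithm and the main theorems, and Section 5 discusses consequences. Longer proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Strings

Alphabets are finite, $\lambda$ is the empty string, and $\ltimes$ is an end marker. We write $\mathtt{pref}_k(x)$ and $\mathtt{suff}_k(x)$ for the prefix and suffix of $x$ of length $k$. Both equal $x$ when $|x|<k$.

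### 2.2. Functions on strings

All functions are total. For $h:\Sigma^*\to\Gamma^*$, let $h^p(x)$ be the longest common prefix of the strings $h(xy)$ for $y\in\Sigma^*$. The *tail function* $h_x$ is defined by $h(xy)=h^p(x)h_x(y)$. The function $h$ is *subsequential* if it has finitely many tail functions. It is ISL$_k$ if $h_x$ depends only on $\mathtt{suff}_{k-1}(x)$, and ISL if it is ISL$_k$ for some $k$.

**Definition 1 (Window function)** *A window function $g$ of width $k$ is given by a map $W$ from nonempty strings of length at most $k$ to strings:*
$$g(x_1\cdots x_m)=\prod_{j=1}^m W(\mathtt{suff}_k(x_1\cdots x_j)).$$
*It is non-erasing if $W$ never takes the value $\lambda$.*

Both $g$ and $x\mapsto g(x\ltimes)$ are ISL$_k$. If $f$ is a non-erasing window function of width 2, then $g\circ f$ is a window function of width $k+1$.

A *simplex rule* $\tau\to w\,/\,e\,\_$ is a window function of width 2 with $W(e\tau)=w\ne\tau$ that copies the last symbol of every other window. Here $e$ is a symbol, or $\lambda$ for word-initial position. Such rules are left-simplex ISL$_2$ functions in the sense of Hua and Jardine.

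### 2.3. Subsequential finite-state transducers

The canonical subsequential transducer (SFST) $T_h$ has the tail functions of $h$ as its state set $Q$, with initial state $q_0=h_\lambda$. From $q=h_x$, a string $u$ leads to $q\cdot u=h_{xu}$ and writes $q*u=h^p(x)^{-1}h^p(xu)$. With $\iota(q)=q(\lambda)$, we have
$$h(u)=h^p(\lambda)\,(q_0*u)\,\iota(q_0\cdot u).$$
Let $n=|Q|$, and let $\|T_h\|$ be the size of $T_h$, including its output strings.

The *action* of $u$ is the map $\langle u\rangle:q\mapsto q\cdot u$. Its *behavior* is the map $[u]:q\mapsto(q\cdot u,\,q*u)$. Actions and behaviors multiply from left to right, as strings do. If $h(xuy)=h(xvy)$ for all $x,y$, then $[u]=[v]$. A string *fixes* $X\subseteq Q$ if its action fixes each element of $X$.

An *idempotent* is the action $e$ of a nonempty string such that $ee=e$. The action of any nonempty string has an idempotent power. For idempotents, $f<e$ means $ef=fe=f\ne e$. In that case the image of $f$ is a proper subset of the image of $e$. We write $\ell(h)$ for the largest number of non-constant idempotents in a chain.

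**Example 1** Over $\{a,t,d,ʔ\}$, let $h$ apply three ISL functions in turn. The first deletes every $ʔ$, the second deletes $a$ after $a$, and the third changes $d$ to $t$ after $ta$. Thus $h(taʔaʔad)=tat$. The table gives the next state and output in $T_h$.

| | $ʔ$ | $a$ | $t$ | $d$ |
|---|---|---|---|---|
| $q_0$ | $q_0,\lambda$ | $q_a,a$ | $q_t,t$ | $q_0,d$ |
| $q_t$ | $q_t,\lambda$ | $q_{ta},a$ | $q_t,t$ | $q_0,d$ |
| $q_a$ | $q_a,\lambda$ | $q_a,\lambda$ | $q_t,t$ | $q_0,d$ |
| $q_{ta}$ | $q_{ta},\lambda$ | $q_{ta},\lambda$ | $q_t,t$ | $q_0,t$ |

The non-constant idempotents are $\langle a\rangle<\langle ʔ\rangle$, so $\ell(h)=2$.

## 3. Learning paradigm

**Definition 2 (Cascade and depth)** *A cascade of length $d\ge1$ for $h$ is a sequence of ISL functions with $h=g_d\circ\cdots\circ g_1$. The intermediate alphabets are arbitrary. The depth of $h$ is the least length of a cascade for $h$, or $\infty$ if there is none.*

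A *sample* of $h$ is a finite set of pairs $(x,h(x))$, and its size is their total length. Renaming intermediate symbols can change every factor of a cascade without changing any sample. We therefore adapt the criterion of de la Higuera (1997) by asking for a shortest cascade.

Targets are cascades whose factors are given as SFSTs. Hypotheses are cascades of window functions, the first of which reads $x\ltimes$. Since locality is unbounded, a hypothesis gives each map $W$ as a Boolean circuit, and its intermediate symbols are bit vectors of fixed length. Lemma 16 converts hypotheses into lists of simplex rules.

**Definition 3 (Minimal identification in polynomial time and data)** *An algorithm minimally identifies a class of targets in polynomial time and data if both of the following hold.*

1. *It runs in time polynomial in the size of its sample.*
2. *Each target, with composition $h$, has a sample $C$ of size polynomial in the size of the target such that the algorithm returns the same hypothesis on all samples $D\supseteq C$ of $h$. This hypothesis is a cascade for $h$ of length $\mathrm{depth}(h)$.*

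### 3.1. Conditions on the composition

**Definition 4 (Tame function)** *A subsequential function $h$ is tame if the following hold for all states $p,q$ of $T_h$ and all strings $u$.*

*(A) If $q\cdot u^m=q$ for some $m\ge1$, then $q\cdot u=q$.*

*(S) If $p\ne q$ and $u$ fixes $\{p,q\}$, then $p*u=q*u=\lambda$.*

Condition (A) says that $T_h$ is counter-free, or aperiodic. We mostly use it in the following form: a string that maps a set of states onto itself fixes that set. Condition (S) says that shared loops are silent.

**Lemma 5** *If $h$ has a cascade of length $d$, then $h$ is tame and $\ell(h)\le d-1$.*

The proof, in Appendix A.1, measures how many levels of the cascade a string survives. Each step down a chain of idempotents produces a string that survives at least one more level.

### 3.2. Properties of tame functions

A transducer can have exponentially many actions. To obtain a polynomial algorithm, we describe chains of idempotents by small sets of states. Proofs for this subsection are in Appendix A.2.

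**Definition 6 (Ladder)** *For sets of states, write $X\prec X'$ if $X\subseteq X'$, $|X'|\le|X|+2$, and some string that fixes $X$ is not injective on $X'$. A ladder of length $r\ge 1$ is a sequence $X_1\prec\cdots\prec X_r$ such that some nonempty string fixes $X_r$.*

A *pair* is a set of two states.

**Lemma 7** *The number $\ell(h)$ is the greatest length of a ladder starting at a pair, or $0$ if there is none. Whether $\ell(h)\ge r$ can be decided in time $\|T_h\|^{O(r)}$.*

**Example 2** In Example 1, $\{q_a,q_{ta}\}\prec\{q_0,q_a,q_{ta}\}$ is a ladder. The string $a$ fixes the first set and merges $q_0$ with $q_a$. The string $ʔ$ fixes the second set.

Two sets of states are in the same *component* if each is mapped onto the other by some string. Such sets have equal size. A string $u$ *keeps* $X$ if $X\cdot u$ is in the component of $X$. If $xyz$ keeps $X$, then $X\cdot x$ is in that component and $y$ keeps $X\cdot x$.

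The *height* $\mathrm{ht}(X)$ is the greatest length of a ladder starting anywhere in the component of $X$, or $0$ if there is none. By Lemma 7, pairs have height at most $\ell(h)$.

**Lemma 8** *If $h$ is tame and $X\prec X'$, then $\mathrm{ht}(X')<\mathrm{ht}(X)$.*

For all nonempty sets $X,Y$ of at most $2\ell(h)$ states with $Y$ reachable from $X$, choose a shortest string mapping $X$ onto $Y$. Let $Z$ be the list of these strings. Breadth-first search computes it in time $\|T_h\|^{O(\ell(h)+1)}$. The next lemma shows that $Z$ also serves for certain large sets.

**Lemma 9** *Let $h$ be tame, let $w\neq\lambda$, and suppose that $I=Q\cdot w$ has at least two elements. If $I\cdot uzw=I$ for strings $u,z$, then $I\cdot uz'w=I$ for some $z'\in Z$.*

## 4. Algorithm

The algorithm first learns $T_h$. It then shortens its input in $\ell=\ell(h)$ rounds, after which the state of $T_h$ can be read from a bounded window.

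### 4.1. Obtaining the composition transducer

Like Hua and Jardine, we begin with OSTIA (Oncina et al., 1993; de la Higuera, 1997, 2010). The common prefix of the sample outputs is set aside as an initial output. The learned transducer is then put in canonical form, which takes polynomial time (Choffrut, 2003). We use these known results as follows.

**Lemma 10** *There is a polynomial-time algorithm such that every subsequential $h$ has a sample $C_h$, of size polynomial in $\|T_h\|$, with the following property: the algorithm returns $T_h$ on every sample of $h$ containing $C_h$.*

### 4.2. Decomposition of the composition transducer

Let $h$ be tame. A *token* is the behavior of a symbol of $\Sigma$, or of a nonempty string with non-constant action. We read an input symbol $\sigma$ as the token $[\sigma]$. Strings of tokens act on states just as the strings they stand for do.

Fix $L\ge1$ and a token string $t_1\cdots t_m\ltimes$. For $L\le j\le m$, put
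$$w_j=t_{j-L+1}\cdots t_j,\qquad I_j=Q\cdot w_j.$$
Thus $I_j$ contains the states that remain possible when only the last $L$ tokens are known.

**Definition 11 (Idle position)** *A position $j$ with $L<j\le m$ is idle if*
$$|I_j|\ge2,\qquad I_{j-1}\cdot t_j=I_j,\qquad I_j\cdot zw_{j-1}=I_{j-1}\ \text{ for some string } z.$$

By Lemma 9, applied with $u=t_j$ and $w=w_{j-1}$, it suffices to try $z\in Z$. The main property of idle positions is that the effect of a long run of them can be reconstructed from its two ends (Appendix A.3).

**Lemma 12** *Suppose that positions $a+1,\dots,b$ are idle and that $c=a+L<b$. Then some $z\in Z$ satisfies $I_c\cdot zw_b=I_b$. For any such $z$, the behavior $r=[zw_b]$ is a token, and $t_{a+1}\cdots t_c\,r$ has the same behavior as $t_{a+1}\cdots t_b$.*

A *round* with parameter $L$ makes this replacement in every maximal idle run longer than $L$, using the first suitable $z\in Z$. A round is the composition of two window functions.

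- The function $\mathtt{drop}$ erases position $j$ if positions $j-L,\dots,j$ are all idle. At any other position, including that of $\ltimes$, it writes one symbol. This symbol records the current token or marker, the set $I_j$ if defined, and the behavior $[w_{j-1}]$ if position $j-1$ was erased. Width $2L+2$ suffices.
- The function $\mathtt{fill}$ writes the recorded token or marker. If the current symbol also records a behavior $[w_b]$, then $\mathtt{fill}$ first writes $r$, reading $I_c$ from the preceding symbol. It has width 2 and is non-erasing.

The last function, $\mathtt{emit}$, has a parameter $M$. At each position it computes the state $q$ reached from $q_0$ on the preceding $M$ tokens, or on all preceding tokens if there are fewer. It writes $q*t$ at a token $t$ and $\iota(q)$ at $\ltimes$. At the first position it begins by writing $h^p(\lambda)$.

> **Algorithm 1** Learning a shortest cascade
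>
> **Data:** A sample $D$; the bound $d$ is fixed
>
> 1. Compute a transducer $T$ from $D$ as in Lemma 10. Let $n$ be its number of states.
> 2. If $T$ is not total, or has a ladder of length $d$ starting at a pair, return a default hypothesis.
> 3. Compute $\ell$ and $Z$. Set $K_0:=1$.
> 4. For $i=1,\dots,\ell$, set $L_i:=n^{2\ell+2}K_{i-1}$ and $K_i:=6L_i$. Build $\mathtt{drop}_i$ and $\mathtt{fill}_i$ with parameter $L_i$.
> 5. Build $\mathtt{emit}$ with $M:=n^2K_\ell$.
> 6. If $\ell=0$, return $(\mathtt{emit})$. Otherwise return
> $$(\mathtt{drop}_1,\ \ \mathtt{drop}_2\circ\mathtt{fill}_1,\ \dots,\ \mathtt{drop}_\ell\circ\mathtt{fill}_{\ell-1},\ \ \mathtt{emit}\circ\mathtt{fill}_\ell).$$

Because $\mathtt{fill}_i$ is non-erasing, it combines with the next function into a single window function. Step 6 therefore returns $\ell+1$ ISL factors.

### 4.3. Sufficient sample and complexity

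No examples are needed beyond the sample $C_h$ of Lemma 10. The following is proved in Appendix A.3.

**Lemma 13** *If $h$ is tame, each token can be described with a number of bits polynomial in $\|T_h\|$. Steps 2–6 of Algorithm 1 take time $\|T\|^{O(d^2)}$. If $h$ has a target of size $s$ and length at most $d$, then $C_h$ has size $s^{O(d)}$.*

### 4.4. Correctness proofs

Each round removes the long stretches that keep a set of the next height. The proof of this invariant is in Appendix A.4.

**Lemma 14** *Let $h$ be tame and $0\le i\le\ell$. After $i$ rounds, no $K_i$ consecutive tokens keep a set $X$ with*
$$2\le|X|\le2(\ell-i)+2\quad\text{and}\quad\mathrm{ht}(X)\le i.$$

**Lemma 15** *If $h$ is tame, steps 3–6 applied to $T_h$ return a cascade for $h$.*

**Proof** By Lemma 12, each round preserves the behavior of the whole string. By Lemma 14, after the last round no $K_\ell$ consecutive tokens keep a pair.

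Suppose that $M=n^2K_\ell$ consecutive tokens have a non-constant action. Then some pair remains a pair throughout them. It changes component fewer than $n^2$ times, since it cannot return to a component it has left. So one of the $n^2$ successive pieces of length $K_\ell$ keeps a pair, which is a contradiction.

Any $M$ consecutive tokens therefore have a constant action. Hence $\mathtt{emit}$ always computes the true state of $T_h$, and its output is $h(x)$. ■

The conversion to rules is also proved in Appendix A.4.

**Lemma 16** *From a hypothesis computing $h$, one can construct in polynomial time a list of simplex rules, over a larger alphabet, whose composition maps $x\ltimes$ to $h(x)$ for all $x\in\Sigma^*$.*

The main results follow.

**Theorem 17** *For a function $h:\Sigma^*\to\Gamma^*$, the following are equivalent.*

1. *$h$ is a composition of ISL functions.*
2. *$h$ is tame.*
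3. *Some composition of simplex rules over a larger alphabet maps $x\ltimes$ to $h(x)$ for all $x$.*

*When they hold, $\mathrm{depth}(h)=\ell(h)+1$.*

**Proof** Lemma 5 gives (1)⇒(2) and the lower bound on depth. Lemmas 13 and 15 give a cascade of length $\ell(h)+1$ over finite alphabets for each tame $h$. Lemma 16 then gives (2)⇒(3). Finally, (3)⇒(1) holds because simplex rules and the map $x\mapsto x\ltimes$ are ISL. ■

**Theorem 18** *For every fixed $d$, Algorithm 1 minimally identifies the cascades of at most $d$ ISL functions in polynomial time and data. It can also return an equivalent list of simplex rules in polynomial time.*

**Proof** On a sample containing $C_h$, step 1 returns $T_h$. By Lemma 5, $h$ is tame and step 2 does not stop the algorithm. The result depends only on $T_h$. It computes $h$ by Lemma 15 and is shortest by Theorem 17. The bounds follow from Lemmas 10, 13 and 16. ■

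## 5. Discussion and conclusion

### 5.1. Empirical motivation

In Hua and Jardine's setting, the first function is a lexicon, that is, a homomorphism $f$ on strings of morphemes. Call a morpheme $\mu$ *null* if $h(x\mu y)=h(xy)$ for all $x,y$. Let $h'$ be the restriction of $h$ to strings without null morphemes.

**Corollary 19** *The least $d\ge1$ for which $h=g_d\circ\cdots\circ g_1\circ f$, with $f$ a homomorphism and each $g_i$ ISL, is $\mathrm{depth}(h')$.*

**Proof** Erasing null morphemes and then applying a cascade for $h'$ computes $h$. Conversely, $f$ can erase only null morphemes. On the others it is non-erasing, so $g_1\circ f$ is ISL there. ■

Null morphemes are visible in $T_h$. Thus the least number of local strata that a language needs after its lexicon can be learned from pairs of meanings and pronunciations. The function of Example 1 has depth 3, so no choice of intermediate representation reduces its three processes to two ISL functions.

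Rewrite rules with regular contexts have the power of finite-state transducers (Kaplan and Kay, 1994). Theorem 17 gives the corresponding characterization for ordered rules with bounded contexts and simultaneous application. It excludes unbounded spreading. If nasality spreads through a run of vowels, a vowel loops with nonempty output at both the oral and the nasal state, contrary to (S). No use of abstract segments, insertion or deletion avoids this.

Deletion does, however, give these grammars considerable power. The remaining proofs are in Appendix A.5.

**Corollary 20** *(a) A tame function with $n$ tail functions has depth at most $n$, and this bound is attained for every $n$. In particular, the depth hierarchy is strict. (b) The characteristic function of a language is a composition of ISL functions iff the language is star-free.*

### 5.2. Future work

The bound on $d$ matters for efficiency.

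**Proposition 21** *Given $T_h$, deciding whether $h$ has finite depth is PSPACE-complete. Computing the depth is NP-hard even when $h$ is promised to be tame.*

Three questions remain. The first is whether the exponent $O(d^2)$ can be made linear. The second is whether shortest cascades can be found efficiently when each factor must be returned as an explicit SFST. The third concerns the intermediate symbols, which here encode behaviors and not speech sounds. Witnessing conditions like those of Hua and Jardine might select a phonologically natural grammar among the shortest ones.

## References

B. Brešar, T. Gologranc, M. Milanič, D. F. Rall, and R. Rizzi. Dominating sequences in graphs. *Discrete Mathematics*, 336:22–36, 2014.

J. Chandlee. *Strictly Local Phonological Processes*. PhD thesis, University of Delaware, 2014.

J. Chandlee, R. Eyraud, and J. Heinz. Learning strictly local subsequential functions. *TACL*, 2:491–503, 2014.

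J. Chandlee, J. Heinz, and A. Jardine. Input strictly local opaque maps. *Phonology*, 35:171–205, 2018.

J. Chandlee and S. Lindell. Logical perspectives on strictly local transformations. In J. Heinz, editor, *Doing Computational Phonology*. Forthcoming.

S. Cho and D. T. Huynh. Finite-automaton aperiodicity is PSPACE-complete. *Theoretical Computer Science*, 88:99–116, 1991.

C. Choffrut. Minimizing subsequential transducers: a survey. *Theoretical Computer Science*, 292:131–143, 2003.

C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

C. de la Higuera. *Grammatical Inference: Learning Automata and Grammars*. Cambridge University Press, 2010.

S. Eilenberg. *Automata, Languages, and Machines*, volume B. Academic Press, 1976.

W. Hua and A. Jardine. Learning input strictly local functions from their composition. In *ICGI*, PMLR 153:47–65, 2021.

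I. Jecker. A Ramsey theorem for finite monoids. In *STACS*, 2021.

R. Kaplan and M. Kay. Regular models of phonological rule systems. *Computational Linguistics*, 20:331–378, 1994.

D. Lambert and J. Heinz. An algebraic characterization of total input strictly local functions. In *Proceedings of the Society for Computation in Linguistics*, 2023.

R. McNaughton and S. Papert. *Counter-Free Automata*. MIT Press, 1971.

J. Oncina, P. García, and E. Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE TPAMI*, 15:448–458, 1993.

A. Ronca, N. A. Knorozova, and G. De Giacomo. Automata cascades: expressivity and sample complexity. In *AAAI*, 2023.

M.-P. Schützenberger. On finite monoids having only trivial subgroups. *Information and Control*, 8:190–194, 1965.

I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72:65–94, 1990.

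## Appendix

### A.1. Proofs from Section 3.1

**Proof of Lemma 5** Let $h=g_d\circ\cdots\circ g_1$, where every $g_i$ is ISL$_k$ and $k\ge2$. Subsequential functions are closed under composition, so $T_h$ is finite. Call a string *long* if its length is at least $k-1$.

*Cores.* For an ISL$_k$ function $g$, let $\hat g(u)$ be the concatenation of the strings $(g_c)^p(\sigma)$ over the successive length-$k$ substrings $c\sigma$ of $u$. For long $u$, the definition of ISL$_k$ gives
$$g(xuy)=g^p(x\,\mathtt{pref}_{k-1}(u))\ \hat g(u)\ g_{\mathtt{suff}_{k-1}(u)}(y).$$

Define the *cores* of $u$ by $u^{(0)}=u$ and $u^{(i)}=\hat g_i(u^{(i-1)})$. If a core is not long, all later cores are empty. Let $\mathrm{reach}(u)$ be the number of long cores among $u^{(0)},\dots,u^{(d-1)}$. By induction, for $j\le\mathrm{reach}(u)$,
$$g_j\circ\cdots\circ g_1(xuy)=\alpha_j\,u^{(j)}\,\beta_j. \tag{1}$$
Here $\alpha_j$ depends only on $x$ and the $(k-1)$-prefixes of $u^{(0)},\dots,u^{(j-1)}$. Likewise, $\beta_j$ depends only on $y$ and their $(k-1)$-suffixes. If $\mathrm{reach}(u)=d$, then (1) shows that $h_{xu}$ is independent of $x$, so $\langle u\rangle$ is constant.

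*Pumping.* Let $j=\mathrm{reach}(U)<d$, let $v$ be any string, and put $V_m=U(vU)^m$. We claim that
$$[UvU]=[U]\qquad\text{or}\qquad\mathrm{reach}(V_m)>j\ \text{ for all }m\ge k. \tag{2}$$

For any $x,y$ and $i\le j$, there are strings $x_i,y_i$ with
$$(xU)^{(i)}=x_iU^{(i)},\qquad (Uy)^{(i)}=U^{(i)}y_i,\qquad (xUy)^{(i)}=x_iU^{(i)}y_i.$$
This follows by induction on $i$: when $U^{(i)}$ is long, no length-$k$ substring meets both $x_i$ and $y_i$. In particular, $U^{(i)}$ is a prefix and a suffix of $V_m^{(i)}$. Taking $xU=V_m$ and $y=vU$, induction on $m$ gives
$$|V_m^{(j)}|=|U^{(j)}|+m\left(|V_1^{(j)}|-|U^{(j)}|\right).$$

If the difference in parentheses is positive, the second alternative of (2) holds. If it is zero, then $V_1^{(j)}=U^{(j)}$. The earlier cores of $V_1$ and $U$ have the same $(k-1)$-prefixes and suffixes. So (1) gives $h(xV_1y)=h(xUy)$ for all $x,y$, and the first alternative holds.

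For a non-constant idempotent $e$, let $\mathrm{reach}(e)$ be the largest reach of a nonempty string with action $e$. Let $U_e$ be a string attaining it. Every positive power of $U_e$ has action $e$, so
$$1\le\mathrm{reach}(e)\le d-1.$$

*Tameness.* Let $u\ne\lambda$, and let $e$ be the idempotent power of $\langle u\rangle$. The string $U_e(uU_e)^m$, defined when $e$ is non-constant, has action $e$ for infinitely many $m$. So (2) and the choice of $U_e$ give
$$[U_euU_e]=[U_e]\quad\text{whenever $e$ is non-constant.} \tag{3}$$

If $q\cdot u^m=q$, then $e$ fixes both $q$ and $q\cdot u$. These states are equal if $e$ is constant. Otherwise (3) gives $q\cdot u=q\cdot U_euU_e=q\cdot U_e=q$. This proves (A).

If $u$ fixes distinct states $p,q$, then so does $e$, which is therefore non-constant. By (3),
$$(p*U_e)(p*u)(p*U_e)=p*U_e.$$
Thus $p*u=\lambda$, and likewise $q*u=\lambda$. This proves (S).

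*Chains.* Let $f<e$ be non-constant idempotents, and let $\langle v\rangle=f$. For $m\ge1$, the string $U_e(vU_e)^m$ has action $f\ne e$. By (2), $\mathrm{reach}(f)>\mathrm{reach}(e)$. A chain therefore has at most $d-1$ members. ■

### A.2. Proofs from Section 3.2

**Proof of Lemma 7** Let $f_1<\cdots<f_r$ be non-constant idempotents. Choose a pair $X_1\subseteq Q\cdot f_1$. Given $X_i\subseteq Q\cdot f_i$, choose $p\in (Q\cdot f_{i+1})\setminus(Q\cdot f_i)$ and set $X_{i+1}=X_i\cup\{p,\,p\cdot f_i\}$. Then $X_{i+1}\subseteq Q\cdot f_{i+1}$. Also $f_i$ fixes $X_i$ and merges $p$ with $p\cdot f_i$. Since $f_r$ fixes $X_r$, these sets form a ladder.

Conversely, take a ladder $X_1\prec\cdots\prec X_r$ starting at a pair, and let the string $x_i$ witness $X_i\prec X_{i+1}$. Let $f_r$ be an idempotent fixing $X_r$. For $i=r-1,\dots,1$, let $f_i$ be the idempotent power of $f_{i+1}\langle x_i\rangle f_{i+1}$. Then $f_i$ fixes $X_i$, so it is non-constant. It is not injective on $X_{i+1}$, which $f_{i+1}$ fixes. Hence $f_i<f_{i+1}$.

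There are $n^{O(r)}$ candidate ladders. Each condition in Definition 6 is a reachability question about tuples of at most $2r$ states, which gives the time bound. ■

**Proof of Lemma 8** Let $x$ witness $X\prec X'$. Then $x\ne\lambda$, so $\mathrm{ht}(X)\ge1$.

Take any $Y'$ in the component of $X'$, with $X'\cdot u=Y'$ and $Y'\cdot v=X'$. By (A), $uv$ fixes $X'$. So $Y=X\cdot u$ is in the component of $X$, and $|Y'|\le|Y|+2$. The string $vxu$ fixes $Y$ and is not injective on $Y'$. Thus $Y\prec Y'$, and every ladder starting at $Y'$ extends to a longer one starting at $Y$. ■

**Proof of Lemma 9** By (A), the nonempty string $uzw$ fixes $I$. Choose a longest ladder that starts at a pair and consists of subsets of $I$, and let $X$ be its last set. Lemma 7 gives $|X|\le2\ell(h)$. Every string fixing $X$ is injective on $I$, since otherwise adding two merged states to $X$ would extend the ladder.

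Choose $z'\in Z$ mapping $X\cdot u$ onto $X\cdot uz$. Then $X\cdot uz'w=X$. By (A), $uz'w$ fixes $X$, so it is injective on $I$. It maps $I$ into $Q\cdot w=I$, and therefore onto $I$. ■

### A.3. Proofs from Sections 4.2 and 4.3

**Proof of Lemma 12** By Definition 11, the sets $I_a,\dots,I_b$ lie in one component. Choose $u,v$ with $I_b\cdot u=I_c$ and $I_c\cdot v=I_a$. Then
$$I_b\cdot u\,(v\,t_{a+1}\cdots t_{b-L})\,w_b=I_a\cdot t_{a+1}\cdots t_b=I_b.$$
Lemma 9 gives $z\in Z$ with $I_c\cdot zw_b=I_b$. For any such $z$, the behavior $r=[zw_b]$ is a token because $|I_b|\ge2$.

Put $x=t_{c+1}\cdots t_b$. Both $x$ and $r$ map $I_c$ onto $I_b$, so by (A) both $xu$ and $ru$ fix $I_c$. Since $u$ is injective on $I_b$, the actions of $x$ and $r$ agree on $I_c$. Since $|I_c|\ge2$, condition (S) shows that neither writes anything from a state of $I_c$. Finally, $t_{a+1}\cdots t_c=w_c$ takes every state into $I_c$. Hence $[w_cx]=[w_cr]$. ■

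**Proof of Lemma 13** Let $u$ have a non-constant action, and let $p$ be any state. Choose $q$ with $p\cdot u\ne q\cdot u$ and follow the pair $\{p,q\}$ along $u$. A step that stays within a component extends to a string mapping the current pair onto itself. By (A) and (S), that step writes nothing. Fewer than $n^2$ steps change component, so $|p*u|\le n^2\|T_h\|$. A token is thus a table of polynomial size.

The behaviors recorded by $\mathtt{drop}$ are tokens, because they end at idle positions and so have non-constant actions. All intermediate symbols therefore have polynomially many bits.

We have $\ell<d$ and $K_\ell=(6n^{2\ell+2})^\ell$, so all widths are $\|T\|^{O(d^2)}$. The output on a window is found by multiplying tables, computing images and searching $Z$, which takes time $\|T\|^{O(d^2)}$. The standard simulation of time-bounded computation by circuits gives the required circuits, with polynomial overhead. We impose these time and length bounds on every transducer and every window, using a default symbol when one is exceeded or an input is ill-formed. The running time therefore holds whether or not $T$ is tame.

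Finally, the product of at most $d$ SFSTs of size at most $s$ has size $s^{O(d)}$. Canonization takes polynomial time, so $\|T_h\|=s^{O(d)}$. Lemma 10 gives the bound on $C_h$. ■

### A.4. Correctness proofs

**Proof of Lemma 14** If a token keeps $X$, then some nonempty string maps $X$ onto itself. By (A) it fixes $X$, so $\mathrm{ht}(X)\ge1$. This proves the case $i=0$.

Assume the statement for $i<\ell$. Let $t_1\cdots t_m$ be the token string after $i$ rounds, and put $L=L_{i+1}$. Call a set $X$ *relevant* if $2\le|X|\le2(\ell-i)$ and $\mathrm{ht}(X)\le i+1$. Relevance depends only on the component of $X$.

*Step 1. If a window $w=w_j$ keeps a relevant set $X$, then every string fixing $X\cdot w$ is injective on $Q\cdot w$.*

Suppose that $v$ fixes $X\cdot w$ and merges distinct states $p\cdot w$ and $q\cdot w$. Put $X'=X\cup\{p,q\}$. There are at most $n^{2\ell+2}$ nonempty sets of at most $2\ell+2$ states. Along $w$, the image of $X'$ therefore changes component fewer than $n^{2\ell+2}$ times.

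Cut $w$ into $n^{2\ell+2}$ pieces of $K_i$ tokens. Some piece keeps the image of $X'$ at its start. Write $w=xy$, with that piece at the beginning of $y$, and set $Y=X\cdot x$ and $Y'=X'\cdot x$. Then $Y\subseteq Y'$ and $|Y'|\le|Y|+2$.

Since $w$ keeps $X$, some $z$ maps $X\cdot w$ onto $Y$. The string $yvz$ maps $Y$ onto itself, so it fixes $Y$. It also merges the distinct states $p\cdot x$ and $q\cdot x$ of $Y'$. Thus $Y\prec Y'$, and Lemma 8 gives $\mathrm{ht}(Y')\le i$. But $2\le|Y'|\le2(\ell-i)+2$, and $K_i$ consecutive tokens keep $Y'$. This contradicts the induction hypothesis.

*Step 2. If a substring of $t_1\cdots t_m$ keeps a relevant set, then all its positions after the first $L$ are idle.*

Let $j$ be such a position, and let $Y$ be the image of the relevant set just before $w_{j-1}$. Choose $z$ mapping $Y\cdot w_{j-1}t_j$ onto $Y$. Step 1 applies to $w_{j-1}$ with the set $Y$, and to $w_j$ with the set $Y\cdot t_{j-L}$.

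The string $zw_{j-1}t_j$ fixes $Y\cdot w_{j-1}t_j$, so it is injective on $I_j$. It maps $I_j$ into $I_{j-1}\cdot t_j$, which is a subset of $I_j$. Hence $I_{j-1}\cdot t_j=I_j$.

The string $t_jzw_{j-1}$ fixes $Y\cdot w_{j-1}$, so it maps $I_{j-1}$ injectively into itself. Hence $I_j\cdot zw_{j-1}=I_{j-1}$. Finally, $|I_j|\ge|Y|\ge2$, so $j$ is idle.

*Step 3. After round $i+1$, no $6L$ consecutive tokens keep a relevant set.*

Divide $t_1\cdots t_m$ into *blocks*, namely the maximal idle runs and the single non-idle positions. By Lemma 12, the round replaces each block by one with the same behavior. The new block is no longer than the old one and has at most $L+1$ tokens.

Suppose that $6L$ consecutive new tokens keep a relevant set. Remove incomplete blocks from both ends. At least $4L$ tokens remain, and they keep a relevant set. So does the corresponding old substring, which has the same behavior. By Step 2, all positions of the old substring after the first $L$ belong to one block. Its replacement therefore has at most $L+(L+1)<4L$ tokens, which is a contradiction.

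Since $K_{i+1}=6L$, Step 3 is the statement for $i+1$. ■

**Proof of Lemma 16** We first simulate a window function of width 2 whose map $W$ is given as a table over an alphabet $\Delta$. Introduce a new symbol $(e,\sigma)$ for each $e\in\Delta\cup\{\lambda\}$ and $\sigma\in\Delta$, and apply three groups of rules.

1. Apply all rules $\sigma\to(e,\sigma)\,/\,e\,\_$. Afterwards, no symbol of $\Delta$ is initial or follows another symbol of $\Delta$.
2. Apply all rules $\sigma\to(e,\sigma)\,/\,(e',e)\,\_$. Now every position records its original window.
3. For each $\tau=(e,\sigma)$ in turn, put $w=W(e\sigma)$. Apply $\tau\to w\,/\,\tau\,\_$, followed by $\tau\to w\,/\,c\,\_$ for every other environment $c$, including $\lambda$.

In the third group, the first rule rewrites all but the first symbol of each run of $\tau$. The predecessors of the remaining occurrences are not changed by the other rules for $\tau$, so each occurrence is rewritten exactly once. The list thus computes the window function, and its size is polynomial in that of the table.

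It remains to reduce a window function given by a circuit to polynomially many such tables. Write each symbol as a segment of cells, each holding its index within the segment and one bit. Include a cell with the constant bit 1 to show that the symbol is present. A homomorphism appends to every segment one cell for each gate, in topological order, followed by one cell for each possible output cell.

All segments have the same length. Each argument of a gate therefore lies at a fixed, polynomially bounded distance to the gate's left. A letter-to-letter table of width 2 can move a spare track one cell to the right, inserting 0 at the left edge. So polynomially many tables bring each argument to its gate and evaluate the circuit in all segments at once. The inserted zeros identify windows that are cut short by the left edge.

Each output cell receives, in the same way, a value and a flag saying whether it is used. A final homomorphism erases everything except the used output cells and gives these their new indices. For the last factor, we instead provide a cell for each output position and each letter of $\Gamma$, and rewrite the selected cells as those letters. An initial homomorphism encodes $x\ltimes$. Homomorphisms are window functions, and all alphabets have polynomial size, so the first part of the proof applies to every step. ■

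### A.5. Proofs from Section 5

**Proof of Corollary 20** (a) Along a chain of non-constant idempotents, the images have distinct sizes between 2 and $n$. Hence $\ell(h)\le n-1$.

For equality, let $\Sigma=\{1,\dots,n\}$ and let $h(x)$ be the largest symbol of $1x$. The states of $T_h$ are $1,\dots,n$, with $q\cdot i=\max(q,i)$. All actions are idempotent and all loops are silent, so $h$ is tame. The non-constant idempotents form the chain $\langle n-1\rangle<\cdots<\langle1\rangle$, so the depth is $n$.

(b) Let $h$ map members of a language to the symbol 1 and other strings to 0. It is subsequential iff the language is regular. In that case the state graph of $T_h$ is that of the minimal automaton, with its accepting and rejecting sinks merged if both exist. This merger does not affect (A). Condition (S) holds because outputs have bounded length. So $h$ is tame iff the minimal automaton is counter-free, which is equivalent to the language being star-free (Schützenberger, 1965; McNaughton and Papert, 1971). ■

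**Proof of Proposition 21** Condition (S) can be checked in polynomial time on ordered pairs of states. A violation of (A) can be found in polynomial space by guessing a string and storing only its action. Deciding whether a minimal automaton is counter-free is PSPACE-complete (Cho and Huynh, 1991), so the preceding proof gives hardness.

For the second claim, we use the following NP-complete problem (Brešar et al., 2014). Given a graph and a number $r$, decide whether there is a sequence of $r$ vertices in which each closed neighborhood contains a vertex outside all the earlier ones.

Take as states the vertices of the graph and two further states $\bot$ and $\top$, with any initial state. For each state, include a symbol sending all states to it. For each vertex, include a symbol sending its closed neighborhood to $\bot$ and fixing all other states. Let $h(x)$ be one symbol naming the state reached on $x$.

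This transducer is canonical. Its transitions are silent and all its actions are idempotent, so $h$ is tame. Its non-constant idempotents correspond to the nonempty unions of closed neighborhoods, ordered by reverse inclusion.

A vertex sequence as above gives a strictly increasing chain of $r$ such unions. Conversely, from a chain of $r$ unions, choose within each one a closed neighborhood not contained in the preceding union. This gives such a sequence. By Theorem 17, the sequence exists iff $\mathrm{depth}(h)\ge r+1$. ■
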